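\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\os}{\omega^\sharp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Large steady states of the Burgers-Huxley equation with memory]{A Sharp Rate Threshold for Boundary Stabilization of Large Steady States of the Generalized Burgers-Huxley Equation with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bag, Akram and Mohan use one boundary feedback to stabilize all small steady states of the generalized Burgers-Huxley equation with memory kernel $e^{-\delta t}$, at rates below $\delta$. We ask which rates below $\delta$ survive for large steady states in dimensions two and three, and we find an explicit threshold $\os$. If $0<\omega<\os$ and the whole boundary is of Dirichlet type, every steady state that is large outside a set of small measure attracts nearby data and histories at rate $\omega$. No control is needed, and the constants are polynomial in the norm of the steady state. If $\os<\omega<\delta$, we construct on every smooth bounded domain a family of such steady states along which each fixed bounded linear boundary feedback eventually fails to give the rate $\omega$. When also $\omega>0$, every causal boundary control that maintains this rate for the nonlinear equation under small disturbances has exponentially large overshoot along the family. For strong convection $\os$ is negative: the memory then destabilizes steady states that are stable without it.
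\end{abstract}
\maketitle

\noindent\textbf{MSC Classification (2020).} 93D23 $\cdot$ 93D15 $\cdot$ 35B35 $\cdot$ 35R09

\section{Introduction}

\subsection{Model problem}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded domain. Its boundary $\Gamma$ is divided into a nonempty relatively open part $\Gamma_1$, where the control $u$ acts, and the remainder $\Gamma_2$, which may be empty. The generalized Burgers-Huxley equation with memory studied in \cite{BAM} reads
\begin{equation}\label{model}
\left\{\begin{aligned}
&y_t-\eta\Delta y-\int_0^te^{-\delta(t-t')}\Delta y(t')\,dt'+N(y)=f_s(x)\quad\text{in }Q=\Omega\times(0,\infty),\\
&y=u\ \text{ on }\Gamma_1,\qquad \partial_{\mathbf n}y=0\ \text{ on }\Gamma_2,\qquad y(0)=y_0,
\end{aligned}\right.
\end{equation}
where
\[
N(y)=ay^\kappa\sum_{i=1}^d\partial_iy+\beta y(y^\kappa-1)(y^\kappa-\gamma).
\]
The constants $\eta,\delta,a,\beta,\gamma$ are positive, and $\kappa$ is a positive integer with $\kappa\le2$ if $d=3$. A steady state is a real function $y_\infty\in H^2(\Omega)$ such that
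\[
-(\eta+\delta^{-1})\Delta y_\infty+N(y_\infty)=f_s,\qquad y_\infty=0\text{ on }\Gamma_1,\qquad \partial_{\mathbf n}y_\infty=0\text{ on }\Gamma_2 .
\]
We let $f_s$ range over $L^2(\Omega)$. In particular, every function in $C_c^\infty(\Omega)$ is a steady state for some smooth source. The difference $w=y-y_\infty$ satisfies
\begin{equation}\label{fluct}
\left\{\begin{aligned}
&w_t-\eta\Delta w-\int_0^te^{-\delta(t-t')}\Delta w(t')\,dt'+N(y_\infty+w)-N(y_\infty)=h\quad\text{in }Q,\\
&w=u\ \text{ on }\Gamma_1,\qquad \partial_{\mathbf n}w=0\ \text{ on }\Gamma_2,\qquad w(0)=w_0,
\end{aligned}\right.
\end{equation}
with $h=h_\infty:=-\delta^{-1}e^{-\delta t}\Delta y_\infty$. This term appears because the memory in \eqref{model} is initially empty. The choice $h=0$ describes a system whose past history equals $y_\infty$. We allow a general $h$ and write $\|h\|_\omega=\|e^{\omega t}h\|_{L^2(Q)}$.

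\begin{Definition}\label{def:rob}
Let $\omega,M,\rho>0$. A control law \emph{robustly stabilizes} $y_\infty$ from the data $(w_0,h_0)$, with rate $\omega$ and constants $(M,\rho)$, if the following holds. For every disturbance $g$ with $\|g\|_\omega\le\rho$, it produces a solution $w^g$ of \eqref{fluct} with $h=h_0+g$ such that
\[
\|w^g(t)\|_{H^1}\le Me^{-\omega t}\quad\text{for a.e. }t>0,
\]
and $w^g=w^0$ on $(0,T)$ whenever $g=0$ on $(0,T)$. We call $M/\rho$ the \emph{overshoot}.
\end{Definition}

The last requirement is causality. It holds for any feedback, linear or nonlinear, static or dynamic, whose closed loop has unique solutions. The data need not be small, so $h_0=h_\infty$, that is, the system \eqref{model} itself, is included.

\begin{Definition}
A steady state is \emph{$(K,\varepsilon)$-large} if the set $\{x\in\Omega:|y_\infty(x)|\le K\}$ has measure at most $\varepsilon$.
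\end{Definition}

If $|\Omega|\le\varepsilon$, then all steady states are $(K,\varepsilon)$-large.

\subsection{State of the art}
Barbu \cite{Ba} introduced explicit finite-dimensional boundary feedbacks for parabolic equations, and Munteanu \cite{Mu} treated semilinear heat equations with fading memory. Bag, Akram and Mohan \cite[Theorem 5.1]{BAM} apply a feedback of this kind to \eqref{model}. It is built from Laplace eigenfunctions and does not depend on $y_\infty$. Their theorem requires $\|y_\infty\|_{H^2}$ to be small, and the rate must lie below both $\delta$ and a constant determined by the feedback. The interior feedback of \cite{ABM} is also designed for a principal part that does not contain $y_\infty$. For the Burgers equation with memory, see \cite{AM} for interior control and \cite{SK} for global boundary stabilization of constant states.

The obstructions known to us concern high frequencies for an equation with fixed coefficients. Null controllability fails for heat equations with memory \cite{GI,HP}. Moreover, the spectrum has a finite accumulation point, here $-(\delta+1/\eta)$, which limits the rates that bounded feedbacks can give \cite{AM,SN}. Neither fact excludes any rate below $\delta$. It is also known that memory can produce oscillatory bifurcations when the reaction is destabilizing \cite{ODRK}. We have found no earlier result that determines the worst decay rate over large steady states.

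\subsection{Contribution and methodology}
Define
\begin{equation}\label{sharp}
R=\frac{d\,a^2}{(2\kappa+1)\beta\eta},\qquad\qquad \os=\delta-\frac{\big(\sqrt{1+R}-3\big)_+}{4\eta}.
\end{equation}
Theorems \ref{th:lin} and \ref{th:nl} give the following alternative for $0<\omega<\delta$.
\begin{itemize}
\item Let $\omega<\os$ and $\Gamma_2=\emptyset$. For suitable $K$ and $\varepsilon$, every $(K,\varepsilon)$-large steady state is stable at rate $\omega$ with $u=0$, for small $w_0$ and $h$. The overshoot is polynomial in $\|y_\infty\|_{H^2}$.
\item Let $\omega>\os$. For all $\Omega,\Gamma_1,K,\varepsilon$ there are smooth $(K,\varepsilon)$-large steady states $y_\lambda$ with $\|y_\lambda\|_{L^\infty}^\kappa\asymp\lambda$ and $\|y_\lambda\|_{H^2}=O(\lambda^3)$ that behave as follows for large $\lambda$. Any fixed bounded linear feedback leaves an eigenvalue with real part greater than $-\omega$. Any robustly stabilizing law, even one designed for $y_\lambda$, has overshoot at least $e^{c\lambda}$.
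\end{itemize}
All rates below $\delta$ therefore survive exactly when $R\le8$. The threshold $\os$ is negative exactly when
\begin{equation}\label{Rc}
R>8(1+\eta\delta)(1+2\eta\delta).
\end{equation}
Under \eqref{Rc}, no bounded linear feedback robustly stabilizes all steady states, even if the rate may depend on the steady state. In this sense the smallness hypothesis of \cite{BAM} cannot be removed.

The mechanism is as follows. After a Laplace transform in time, the memory makes the diffusion coefficient complex, so the maximum principle is lost. Where $y_\infty$ is large, the linearized absorption is asymptotically a fixed multiple of the square of the drift. We find exactly when this absorption makes the operator injective. The positive answer comes from an $L^q$ estimate in which both the exponent and a complex rotation depend on the frequency. Such multipliers belong to the theory of $L^q$-dissipativity of Cialdea and Maz'ya \cite{CM}; see also \cite{CD,ELSV,MP}. The matching example comes from the drift $k/x_1$, for which the equation can be solved explicitly. We shrink this example and surround it with a strongly absorbing region. An estimate of Agmon type \cite{Ag} shows that the boundary barely sees the resulting mode. This gives a quantitative failure of the Hautus test, whose integro-differential form is due to Da Prato and Lunardi \cite{DL}. No result of \cite{BAM} is used in the proofs.

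\subsection{Organization of paper}
Section \ref{sec:pre} introduces the linearized operator and two elementary lemmas. The steady states $y_\lambda$ are built in Section \ref{sec:con}. Sections \ref{sec:lin} and \ref{sec:nl} prove the alternative for the linearized and the nonlinear system, and Section \ref{sec:com} discusses its scope.

\section{Notations and Preliminaries}\label{sec:pre}
The $L^2$ norm is written $\|\cdot\|$. Function spaces are complexified in spectral arguments, and duality pairings are bilinear. We rotate the coordinates $x=(x_1,x')$ so that $\sum_i\partial_i$ becomes $\sqrt d\,\partial_1$. Then
\[
N'(y_\infty)w=\partial_1(bw)+P(b)w,\qquad b=a\sqrt d\,y_\infty^\kappa,\qquad P(b)=\theta b^2-\theta'b+\beta\gamma,
\]
where $\theta=1/(\eta R)$ and $\theta'=\beta(1+\gamma)(\kappa+1)/(a\sqrt d)$. Put $\Pi_\omega=\{s\in\mathbb C:\Re s>-\omega\}$ and
\[
m(s)=\eta+\frac1{s+\delta},
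\]
so that $\Re m>\eta$ on $\Pi_\delta$. The Laplace transform of the linearized equation involves the following operator and its transpose:
\[
L(s)v=-m\Delta v+\partial_1(bv)+(s+P(b))v,\qquad L^\top(s)\psi=-m\Delta\psi-b\,\partial_1\psi+(s+P(b))\psi .
\]

Let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$. We regard $-\Delta$ as the map $H^1(\Omega)\to V'$ given by $\int\nabla w\cdot\nabla v$, which encodes the condition on $\Gamma_2$. For $h\in L^2_{\rm loc}([0,\infty);L^2)$, a \emph{solution} of \eqref{fluct} is a function $w\in L^\infty_{\rm loc}([0,\infty);H^1)$ that has trace $u$ on $\Gamma_1$ and satisfies the equation and the initial condition in $V'$. The restriction on $\kappa$ makes $N$ a continuous polynomial map from $H^1$ to $L^{6/5}\subset V'$. Hence the remainder $\mathcal R(w)=N(y_\infty+w)-N(y_\infty)-N'(y_\infty)w$ obeys
\begin{equation}\label{quad}
\|\mathcal R(w)\|_{V'}\le C(y_\infty)\|w\|_{H^1}^2\qquad\text{if }\|w\|_{H^1}\le1 .
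\end{equation}

A \emph{bounded linear feedback} is a law $u=Gw$ with $G\in\mathcal L(L^2(\Omega),H^{1/2}(\Gamma))$. This class contains $u=0$ and all laws $u=\sum_{j\le n}(w,\varphi_j)\Phi_j$ with $\varphi_j\in L^2(\Omega)$ and $\Phi_j\in H^{1/2}(\Gamma)$, which is the form used in \cite{BAM}. Set
\[
V_G=\{W\in H^1(\Omega):W=GW\text{ on }\Gamma_1\}.
\]
We call $s\in\Pi_\delta$ a \emph{closed-loop eigenvalue} if $L(s):V_G\to V'$ has a nontrivial kernel.

The threshold comes from the function
\[
J(s)=\frac12\Big(\frac1{|m|}-\Re\frac1m\Big)=\frac{\sin^2\tau}{\mu},\qquad\text{where } m(s)=\mu e^{2i\tau},\quad\mu>0,\quad|\tau|<\frac\pi4 .
\]

\begin{Lemma}\label{lem:J}
Let $\omega<\delta$ and $p=\eta(\delta-\omega)$. Then
\[
\max_{\Re s\ge-\omega}J(s)=\frac1{8\eta(1+p)(1+2p)} .
\]
This maximum is smaller than $\theta$ if $\omega<\os$, and larger than $\theta$ if $\omega>\os$.
\end{Lemma}
\begin{proof}
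The M\"obius map $z=\eta/m(s)$ sends $\{\Re s\ge-\omega\}\cup\{\infty\}$ onto the closed disc with diameter $[p/(1+p),1]$. Its centre is $z_0=\frac{1+2p}{2(1+p)}$ and its radius is $r_0=\frac1{2(1+p)}$. The inequality $|z-z_0|^2\le r_0^2$ is equivalent to
\[
2z_0(|z|-\Re z)\le r_0^2-(|z|-z_0)^2 .
\]
Thus $\eta J\le r_0^2/(4z_0)$, with equality at the two boundary points of modulus $z_0$. This proves the formula. The comparison with $\theta=1/(\eta R)$ follows from $8(1+p)(1+2p)=(3+4p)^2-1$ and $p>0$.
\end{proof}

We use the analytic Fredholm theorem in the following form. If a holomorphic family of Fredholm operators on a connected open set is invertible at one point, then it is invertible outside a discrete set. We also need a standard consequence of the maximum modulus principle.

\begin{Lemma}\label{lem:per}
Let $D$ be a closed disc with centre $s_*$. Let $T_n(s):X_n\to Y_n$ be bounded operators between Banach spaces, holomorphic near $D$. Suppose that $\|v\|\le C\|T_n(s)v\|$ for all $v\in X_n$, $s\in\partial D$ and large $n$. Suppose also that $\|T_n(s_*)v_n\|\to0$ for some unit vectors $v_n$. Then, for large $n$, $T_n(s)$ fails to be invertible at some point of $D$.
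\end{Lemma}
\begin{proof}
Otherwise $T_n^{-1}$ is holomorphic near $D$ for infinitely many $n$. Its norm is at most $C$ on $\partial D$, hence also at $s_*$. This contradicts $\|T_n(s_*)v_n\|\to0$.
\end{proof}

\section{Construction of Steady States}\label{sec:con}
Throughout this section $\os<\omega<\delta$, and $\omega$ may be negative. We start in one dimension.

\begin{Lemma}\label{lem:1d}
There exist $s_1\in\Pi_\omega$, $\nu>0$ and a smooth positive function $b$ on $\R$, constant outside a bounded interval, such that
\begin{equation}\label{ode}
m\varphi''+b\varphi'-(\theta b^2+m\nu)\varphi=0
\end{equation}
has a nonzero solution $\varphi\in H^1(\R)$ when $m=m(s_1)$.
\end{Lemma}
\begin{proof}
\emph{An explicit mode.} By Lemma \ref{lem:J} and continuity, $J(s_0)>\theta$ for some $s_0\in\Pi_\omega$. Write $1/m(s_0)=z=z_1+iz_2$, so that $z_1>0$. The inequality $J(s_0)>\theta$ means $|z|>z_1+2\theta$, that is, $z_2^2>4\theta z_1+4\theta^2$. Take
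\[
b(x)=\frac kx,\qquad k=\frac1{z_1+2\theta},\qquad\nu=0 .
\]
Then $x^r$ solves \eqref{ode} at $s_0$ if and only if $r^2+(kz-1)r-\theta k^2z=0$. The discriminant is
\[
k^2\big[(iz_2-2\theta)^2+4\theta z\big]=k^2\big(4\theta^2+4\theta z_1-z_2^2\big)<0 .
\]
So the roots satisfy $r_+-r_-=i\varsigma$ with $\varsigma>0$, and $x^{r_+}-x^{r_-}$ vanishes at $1$ and at $\ell=e^{2\pi/\varsigma}$.

Keep this $b$ and $\nu=0$. For $s\in\Pi_\delta$, let $\mathcal E(s)$ be the value at $\ell$ of the solution with $\varphi(1)=0$ and $\varphi'(1)=1$. The function $\mathcal E$ is holomorphic and vanishes at $s_0$. For real $s$ we have $m>0$, and the maximum principle gives $\mathcal E(s)\ne0$.

\emph{Extension to the line.} Choose smooth positive functions $b_n$, equal to $n$ outside $(1,\ell)$, with $b_n\to k/x$ in $L^2(1,\ell)$. Take $\nu=1/n$. Outside $(1,\ell)$, equation \eqref{ode} has the solutions $e^{n\zeta x}$, where
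\[
m\zeta^2+\zeta-\theta-mn^{-3}=0 .
\]
The left side has negative real part when $\zeta\in i\R$, and for real $m$ the roots have opposite signs. Hence the roots are holomorphic functions $\zeta_\pm$ on $\Pi_\delta$ with $\pm\Re\zeta_\pm>0$. Locally in $s$, they stay away from zero uniformly in $n$.

Let $\varphi$ solve \eqref{ode} with $b=b_n$, $\varphi(1)=1/(n\zeta_+)$ and $\varphi'(1)=1$. It decays exponentially at $-\infty$. It also decays exponentially at $+\infty$ provided that
\[
\mathcal E_n(s):=\varphi(\ell)-\varphi'(\ell)/(n\zeta_-)=0 .
\]
The coefficients of \eqref{ode} converge in $L^1(1,\ell)$, so Gronwall's inequality gives $\mathcal E_n\to\mathcal E$ locally uniformly. By Hurwitz's theorem, $\mathcal E_n$ has a zero $s_1\in\Pi_\omega$ for large $n$.
\end{proof}

A \emph{profile} is a smooth positive function $B$ on $\R^d$ such that $\partial_1B$ has compact support and $B$ equals a constant $B_\infty$ for large $|x'|$. Then $B$, $1/B$ and all derivatives of $B$ are bounded. Consider
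\[
T_B(s)=-m(s)\Delta-B\partial_1+\theta B^2:H^1(\R^d)\to H^{-1}(\R^d),\qquad s\in\Pi_\delta .
\]
Integration by parts gives
\begin{equation}\label{gard}
\Re\langle T_B(s)\psi,\bar\psi\rangle\ge\eta\|\nabla\psi\|^2+\theta\|B\psi\|^2+\frac12\int\partial_1B\,|\psi|^2 .
\end{equation}
The last term is a compact perturbation, so $T_B(s)$ is Fredholm of index zero. Elements of its kernel are smooth and tend to zero at infinity, by local elliptic estimates. For real $s$ they vanish by the maximum principle. Therefore the set $\mathcal S(B)\subset\Pi_\delta$ where $T_B(s)$ is not invertible is discrete.

\begin{Lemma}\label{lem:prof}
There are a profile $B$ and a point $s_2\in\mathcal S(B)\cap\Pi_\omega$.
\end{Lemma}
\begin{proof}
Take $s_1,\nu,b,\varphi$ from Lemma \ref{lem:1d}. Let $U\subset\R^{d-1}$ be a ball whose first Dirichlet eigenvalue is $\nu$, with eigenfunction $e_U$. On the cylinder $Z=\R\times U$ consider
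\[
T_Z(s)=-m\Delta-b(x_1)\partial_1+\theta b(x_1)^2:H_0^1(Z)\to H^{-1}(Z).
\]
The argument just given shows that $T_Z(s)$ is invertible outside a discrete set. The function $\psi_Z=\varphi(x_1)e_U(x')$ lies in the kernel of $T_Z(s_1)$, and we extend it by zero. Fix a closed disc $D\subset\Pi_\omega$ centred at $s_1$ such that $T_Z$ is invertible on $\partial D$.

Let $\chi\in C^\infty(\R^{d-1};[0,1])$ vanish exactly on $\overline U$ and equal $1$ for large $|x'|$. The functions
\[
B_n=(1-\chi(x'))\,b(x_1)+n\chi(x')
\]
are profiles. They equal $b$ on $Z$, and $\partial_1B_n$ does not depend on $n$. Give $H^1(\R^d)$ the norm $\|\psi\|_n^2=\|\nabla\psi\|^2+\|B_n\psi\|^2$, and give $H^{-1}(\R^d)$ the dual norm. Since $B_n\to\infty$ outside $\overline Z$, a sequence bounded in these norms has a subsequence that converges, weakly in $H^1$ and strongly in $L^2_{\rm loc}$, to an element of $H_0^1(Z)$. We verify the two hypotheses of Lemma \ref{lem:per}.

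Suppose that, along a subsequence, $\|\psi_n\|_n=1$, $s'_n\in\partial D$, $s'_n\to s$ and $T_{B_n}(s'_n)\psi_n\to0$ in the dual norms. Testing with elements of $H_0^1(Z)$ shows that any weak limit of $\psi_n$ lies in $\ker T_Z(s)=\{0\}$. Then \eqref{gard} forces $\|\psi_n\|_n\to0$, a contradiction. This gives the uniform bound on $\partial D$.

Next let $\|v_n\|_n\le1$. The quantity
\[
\langle T_{B_n}(s_1)\psi_Z,v_n\rangle=\int_Z\big(m(s_1)\nabla\psi_Z\cdot\nabla v_n-b\,\partial_1\psi_Z\,v_n+\theta b^2\psi_Zv_n\big)
\]
tends to zero, because every weak limit of $v_n$ lies in $H_0^1(Z)$. So $T_{B_n}(s_1)\psi_Z\to0$ in the dual norms, while $\|\psi_Z\|_n$ is a positive constant. By Lemma \ref{lem:per}, we may take $B=B_n$ with $n$ large.
\end{proof}

Fix this $B$ and $s_2$, and let $F=\operatorname{supp}\partial_1B$. Let $K,\varepsilon>0$ be arbitrary. After a translation, $\Omega$ contains a closed ball $\Oc$ centred at the origin. Choose $\chi_0\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Oc$, with $|\Omega\cap\{\chi_0<1\}|\le\varepsilon$. Choose a smooth function $\sigma\ge0$ on $\R^d$ that vanishes exactly on $\Oc$. For large $\lambda$, define the steady state $y_\lambda\in C_c^\infty(\Omega)$ and its drift $b_\lambda$ by
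\begin{equation}\label{ylam}
y_\lambda(x)=\chi_0(x)\left(\frac{B(\lambda x)}{a\sqrt d\,(\sigma(x)+\lambda^{-1})}\right)^{1/\kappa},\qquad b_\lambda(x)=\frac{\chi_0(x)^\kappa B(\lambda x)}{\sigma(x)+\lambda^{-1}} .
\end{equation}
We multiply $\sigma$ by a small constant so that $y_\lambda$ is $(K,\varepsilon)$-large for all large $\lambda$. Clearly $\|y_\lambda\|_{L^\infty}^\kappa\asymp\lambda$ and $\|y_\lambda\|_{H^2}\le C\lambda^3$. We write $L_\lambda(s)$ for the operator $L(s)$ at $y_\lambda$.

The next lemma involves no boundary condition, so it applies to every control.

\begin{Lemma}\label{lem:hid}
There are $c_*>0$, points $s_\lambda\to s_2$ and real functions $\phi_\lambda\in C_c^\infty(\Omega)$, with $\|\phi_\lambda\|=1$ and $\|\phi_\lambda\|_{H^1}\le C\lambda$, such that for large $\lambda$
\begin{equation}\label{hid}
W\in H^1(\Omega),\quad L_\lambda(s_\lambda)W=\phi_\lambda\ \text{ in }\mathcal D'(\Omega)\quad\Longrightarrow\quad\|W\|\ge e^{c_*\lambda}.
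\end{equation}
\end{Lemma}
\begin{proof}
The operators $T^\lambda(s)=T_B(s)-\lambda^{-1}\theta'B+\lambda^{-2}(s+\beta\gamma)$ converge to $T_B(s)$ in norm, locally uniformly in $s$. They are therefore Fredholm of index zero near $s_2$ for large $\lambda$. Lemma \ref{lem:per}, applied on small discs around $s_2$, gives $s_\lambda\to s_2$ and smooth functions $\psi_\lambda\in H^1(\R^d)$ with $T^\lambda(s_\lambda)\psi_\lambda=0$ and $\|\psi_\lambda\|=1$.

Test this equation with $e^{2\Phi}\bar\psi_\lambda$, where $\Phi=\epsilon\min\{|x|,j\}$ and $0<\epsilon<1$. Put $I=\int e^{2\Phi}(|\nabla\psi_\lambda|^2+|\psi_\lambda|^2)$. As in \eqref{gard}, we obtain
\[
I\le C(\epsilon+\lambda^{-1})I+C\int_Fe^{2\Phi}|\psi_\lambda|^2 .
\]
Fixing $\epsilon$ small and letting $j\to\infty$ gives, for all large $\lambda$,
\begin{equation}\label{agmon}
\int e^{2\epsilon|x|}\big(|\nabla\psi_\lambda|^2+|\psi_\lambda|^2\big)\le C .
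\end{equation}

On $\Oc$ we have $b_\lambda=\lambda B(\lambda x)$, so $L_\lambda^\top(s_\lambda)$ annihilates $\psi_\lambda(\lambda x)$ there. Let $\chi_1$ be a smooth cutoff supported in the interior of $\Oc$ and equal to $1$ near the origin. Put $\xi_\lambda(x)=\lambda^{d/2}\chi_1(x)\psi_\lambda(\lambda x)$. Every term of $L_\lambda^\top(s_\lambda)\xi_\lambda$ contains a derivative of $\chi_1$. Hence \eqref{agmon} gives, for some $c_*>0$,
\[
\|\xi_\lambda\|\to1,\qquad\|\xi_\lambda\|_{H^1}\le C\lambda,\qquad\|L_\lambda^\top(s_\lambda)\xi_\lambda\|\le\tfrac12e^{-c_*\lambda}.
\]
Take whichever of $\Re\xi_\lambda$ and $\Im\xi_\lambda$ has the larger $L^2$ norm, and normalize it to get $\phi_\lambda$. For $W$ as in \eqref{hid},
\[
\frac12\le\Big|\int\phi_\lambda\xi_\lambda\Big|=\Big|\int W\,L_\lambda^\top(s_\lambda)\xi_\lambda\Big|\le\frac12e^{-c_*\lambda}\|W\| .\qedhere
\]
\end{proof}

\section{Stabilization of Linearized System}\label{sec:lin}
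From now on, $\Lambda$ denotes any quantity of the form $C(1+\|y_\infty\|_{H^2})^C$, where $C$ depends only on $\Omega$, $\omega$ and the constants in \eqref{model}.

\begin{Theorem}\label{th:lin}
Let $\omega<\delta$ be a real number, and let $\os$ be given by \eqref{sharp}.
\begin{itemize}
\item[(a)] Suppose that $\omega<\os$ and $\Gamma_2=\emptyset$. There are $K,\varepsilon>0$, independent of $\Omega$, such that for every $(K,\varepsilon)$-large steady state and every $s$ with $\Re s\ge-\omega$, the operator $L(s):H^2\cap H_0^1\to L^2$ is invertible and
\begin{equation}\label{res}
|s|\,\|v\|+\|v\|_{H^2}\le\Lambda\|L(s)v\| .
\end{equation}
\item[(b)] Suppose that $\omega>\os$. Let $\Gamma_1,K,\varepsilon$ be arbitrary, and let $y_\lambda$ be the $(K,\varepsilon)$-large steady states \eqref{ylam}. For every bounded linear feedback $G$ there is $\lambda_G$ such that, for all $\lambda\ge\lambda_G$, the linearization at $y_\lambda$ has a closed-loop eigenvalue with $\Re s>-\omega$.
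\end{itemize}
\end{Theorem}

We prove one lemma for each part.

\begin{Lemma}\label{lem:Lq}
Let $\omega<\os$. There are $K,\varepsilon,q_0,C>0$, independent of $\Omega$, with the following property. If $y_\infty$ is $(K,\varepsilon)$-large and $\Re s\ge-\omega$, then for some $q\in[2,q_0]$,
\[
\|\psi\|_{L^q}^q\le C\int_\Omega|L^\top(s)\psi|\,|\psi|^{q-1}\qquad\text{for all }\psi\in H^2\cap H_0^1 .
\]
\end{Lemma}
\begin{proof}
\emph{Choice of the exponent.} Let $\theta_0<\theta$ be the maximum in Lemma \ref{lem:J}, and fix $\theta_1\in(\theta_0,\theta)$. With $m=\mu e^{2i\tau}$, set
\[
\alpha=\tan\tau,\qquad q=\max\Big\{2,\frac1{\theta_1\mu}\Big\}.
\]
We have $\eta\le\mu\le\mu_0:=\eta+(\delta-\omega)^{-1}$, so $q$ is bounded. Moreover $2\sin^2\tau=1-\Re m/\mu$, and hence
\[
q\sin^2\tau\le\max\{1-\eta/\mu_0,\ \theta_0/\theta_1\}<1 .
\]
Thus $1-(q-1)\alpha^2=(1-q\sin^2\tau)/\cos^2\tau$ has a positive lower bound independent of $s$. Finally, $|\alpha|\le1$, $|\alpha|\le|\Im m|/\eta$ and $|\Im m\,\Im s|\le1$. In particular $|\alpha\Im s|\le1/\eta$.

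\emph{The multiplier.} The function $\psi$ is bounded and $q\ge2$, so $|\psi|^{q-2}\bar\psi\in H_0^1$. Where $\psi\neq0$, write $\nabla\psi/\psi=X+iY$ with real vectors $X$ and $Y$. There
\[
\nabla\psi\cdot\nabla(|\psi|^{q-2}\bar\psi)=|\psi|^q\big[(q-1)|X|^2+|Y|^2+i(q-2)X\cdot Y\big].
\]
On the set $\{\psi=0\}$ we have $\nabla\psi=0$ almost everywhere. Integration by parts therefore yields
\begin{equation}\label{ident}
\frac1{\cos\tau}\Re\int_\Omega e^{-i\tau}|\psi|^{q-2}\bar\psi\,L^\top(s)\psi=\int_{\{\psi\ne0\}}\mathcal Q\,|\psi|^q,
\end{equation}
where
\[
\mathcal Q=\mu\big[(q-1)|X|^2+|Y|^2-(q-2)\alpha X\cdot Y\big]-b(X_1+\alpha Y_1)+P(b)+\Re s+\alpha\Im s .
\]
Since $1/(\mu q)\le\theta_1$, Young's inequality gives
\[
|b|\,|X+\alpha Y|\le\frac{\mu q}4|X+\alpha Y|^2+\theta_1b^2 .
\]
We combine this with the identity
\begin{multline*}
(q-1)|X|^2+|Y|^2-(q-2)\alpha X\cdot Y-\frac q4|X+\alpha Y|^2\\
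=\Big(\frac{3q}4-1\Big)|X-\alpha Y|^2+\big(1-(q-1)\alpha^2\big)|Y|^2 .
\end{multline*}
For some $c_0>0$ independent of $s$, it follows that
\[
\mathcal Q\ge c_0|X|^2+(\theta-\theta_1)b^2-\theta'b-\omega-\eta^{-1}.
\]
If $K$ is large enough, the right side is at least $c_0|X|^2+1-C_0\mathbf 1_{\{|y_\infty|\le K\}}$ for a constant $C_0$.

\emph{The exceptional set.} The function $\vartheta=|\psi|^{q/2}$ belongs to $H_0^1$, and $|\nabla\vartheta|^2=\frac{q^2}4|X|^2|\psi|^q$. So the right side of \eqref{ident} is at least
\[
c_1\|\vartheta\|_{H^1}^2-C_0\varepsilon^{1/2}\|\vartheta\|_{L^4}^2
\]
with $c_1>0$. By the Sobolev inequality on $\R^d$, this is at least $\frac{c_1}2\|\vartheta\|^2=\frac{c_1}2\|\psi\|_{L^q}^q$ when $\varepsilon$ is small. The left side of \eqref{ident} is at most $\sqrt2\int|L^\top(s)\psi|\,|\psi|^{q-1}$.
\end{proof}

\begin{Lemma}\label{lem:fb}
In the setting of Theorem \ref{th:lin}(b), the operator $L_\lambda(s):V_G\to V'$ is Fredholm of index zero for $s\in\Pi_\delta$. For all large $\lambda$, there is no holomorphic map $W:\Pi_\omega\to V_G$ such that $L_\lambda(s)W(s)=\phi_\lambda$ on $\Pi_\omega$.
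\end{Lemma}
\begin{proof}
\emph{Lifting of the feedback.} Extend $Gw$ boundedly and linearly to $H^1(\Omega)$. Multiply the extension by a cutoff that equals $1$ near $\Gamma$ and is supported in a thin collar. Since $H^1\subset L^4$, a sufficiently thin collar gives an operator $E\in\mathcal L(L^2,H^1)$ with
\[
Ew=Gw\ \text{ on }\Gamma,\qquad Ew=0\ \text{ near }\operatorname{supp}\chi_0,\qquad\|Ew\|\le\tfrac12\|w\| .
\]
Then $I-E$ is invertible on $L^2$ and on $H^1$, and it maps $V_G$ onto $V$.

\emph{Energy estimate.} We claim that
\[
|\partial_1b_\lambda|\le\tfrac\theta2b_\lambda^2+C+C\lambda^2\mathbf 1_{F/\lambda}.
\]
The last term bounds the contribution from differentiating $B(\lambda x)$ in \eqref{ylam}. Near $\Oc$, the remaining contribution is $-b_\lambda^2\,\partial_1\sigma/B(\lambda x)$, and $\nabla\sigma$ is small there because it vanishes on $\Oc$. Away from $\Oc$ that contribution is bounded. This proves the claim.

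Put $\|W\|_\lambda^2=\|W\|_{H^1}^2+\|b_\lambda W\|^2$. Since $b_\lambda$ has compact support,
\begin{equation}\label{form}
\langle L_\lambda(s)W,v\rangle=\int_\Omega\big(m\nabla W\cdot\nabla v-b_\lambda W\partial_1v+(s+P(b_\lambda))Wv\big).
\end{equation}
Take $W\in V_G$ and $v=\overline{W-EW}$. The terms containing $EW$ do not involve $b_\lambda$, and they are bounded by $C\|W\|\,\|W\|_{H^1}$. Using the claim, we get
\begin{equation}\label{G}
\Re\big\langle L_\lambda(s)W,\overline{W-EW}\big\rangle\ge c\|W\|_\lambda^2-C\|W\|^2-C\lambda^2\|W\|_{L^2(F/\lambda)}^2 .
\end{equation}
The constants are independent of $\lambda$ and locally uniform in $s\in\Pi_\delta$. The Fredholm property follows from \eqref{G} and Rellich's theorem.

\emph{The outer limit.} As $\lambda\to\infty$, we have $b_\lambda\to b_\infty:=B_\infty\chi_0^\kappa/\sigma$ almost everywhere, where $b_\infty=+\infty$ on $\Oc$. Also $b_\lambda\le Cb_\infty$. Let $V^\infty\subset V$ and $V_G^\infty\subset V_G$ consist of the functions $W$ that vanish on $\Oc$ and satisfy $b_\infty W\in L^2(\Omega\setminus\Oc)$, with the natural norm. Then $I-E$ maps $V_G^\infty$ onto $V^\infty$. Formula \eqref{form}, with $b_\infty$ in place of $b_\lambda$ and integration over $\Omega\setminus\Oc$, defines $L_\infty(s):V_G^\infty\to(V^\infty)'$.

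By dominated convergence, $L_\infty(s)$ satisfies \eqref{G} without the last term. So it is Fredholm of index zero. It is injective for large real $s$, because $m(s)$ stays bounded while $s\Re\int W\,\overline{(W-EW)}\ge\frac s2\|W\|^2$. Hence it is invertible outside a discrete set. Choose a closed disc $D\subset\Pi_\omega$ centred at $s_2$ such that both $L_\infty$ and $T_B$ are invertible on $\partial D$.

\emph{A uniform bound on the circle.} We show that, for large $\lambda$,
\begin{equation}\label{circ}
\|W\|_\lambda\le C\|L_\lambda(s)W\|_{V'}\qquad\text{for all }W\in V_G,\ s\in\partial D .
\end{equation}
If not, there are a sequence $\lambda\to\infty$, points $s'_\lambda\to s$ on $\partial D$, and $W_\lambda\in V_G$ such that $\|W_\lambda\|_\lambda=1$ and $L_\lambda(s'_\lambda)W_\lambda\to0$ in $V'$. Along a subsequence, $W_\lambda\to W_\infty$ weakly in $H^1$, strongly in $L^2$ and almost everywhere. Fatou's lemma gives $W_\infty\in V_G^\infty$, and $b_\lambda W_\lambda\rightharpoonup b_\infty W_\infty$ in $L^2(\Omega\setminus\Oc)$. For $v\in V^\infty$ we have $b_\lambda v\to b_\infty v$ strongly in the same space. Passing to the limit in \eqref{form} gives $L_\infty(s)W_\infty=0$. Thus $\|W_\lambda\|\to0$.

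Next, the functions $\widetilde W_\lambda(x)=\lambda^{1-d/2}W_\lambda(x/\lambda)$ are bounded in $H^1(\lambda\Oc)$. A subsequence converges, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to some $\widetilde W\in H^1(\R^d)$. For $\psi\in C_c^\infty(\R^d)$, the test functions $\lambda^{d/2-1}\psi(\lambda x)$ are bounded in $V$. Inserting them in \eqref{form} gives $\langle T_B(s)\psi,\widetilde W\rangle=0$ in the limit. Since $T_B(s)$ is onto, $\widetilde W=0$. Thus $\lambda\|W_\lambda\|_{L^2(F/\lambda)}=\|\widetilde W_\lambda\|_{L^2(F)}\to0$. Now \eqref{G} gives $\|W_\lambda\|_\lambda\to0$. This contradiction proves \eqref{circ}.

\emph{Conclusion.} If the holomorphic map $W$ existed, \eqref{circ} and the maximum modulus principle would give $\|W(s_\lambda)\|\le C$. For large $\lambda$ this contradicts \eqref{hid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
(a) Let $v\in H^2\cap H_0^1$ and $\Re s\ge-\omega$. Pairing $sv-m\Delta v$ with $-\Delta\bar v$ gives
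\[
\eta\|\Delta v\|\le\|sv-m\Delta v\|+|\omega|\,\|v\| .
\]
The terms of $L(s)v$ and $L^\top(s)v$ that contain $b$ or $P(b)$ are bounded in $L^2$ by $\Lambda\|v\|_{H^1}$. Since $m$ is bounded, elliptic regularity and interpolation give
\begin{equation}\label{ell}
|s|\,\|v\|+\|v\|_{H^2}\le\Lambda\big(\|L(s)v\|+\|v\|\big),
\end{equation}
and the same estimate holds for $L^\top(s)$.

Take $K,\varepsilon$ from Lemma \ref{lem:Lq}, and let $f=L^\top(s)\psi$. That lemma, the embedding $H^2\subset L^\infty$ and \eqref{ell} imply
\[
\|\psi\|^q\le C\|f\|\,\|\psi\|_{L^\infty}^{q-1}\le\Lambda\|f\|\big(\|f\|+\|\psi\|\big)^{q-1}.
\]
Hence $\|\psi\|\le\Lambda\|f\|$. Both $L(s)$ and $L^\top(s)$ are compact perturbations of $-m\Delta:H^2\cap H_0^1\to L^2$, so they have index zero. Thus $L^\top(s)$ is invertible, and duality gives $\|v\|\le\Lambda\|L(s)v\|$. Together with \eqref{ell}, this proves (a).

(b) Suppose that $\Pi_\omega$ contains no closed-loop eigenvalue. By the Fredholm property, $W(s)=L_\lambda(s)^{-1}\phi_\lambda$ is then holomorphic on $\Pi_\omega$. Lemma \ref{lem:fb} excludes this for large $\lambda$.
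\end{proof}

\section{Stabilization of Nonlinear System}\label{sec:nl}

\begin{Theorem}\label{th:nl}
Let $0<\omega<\delta$.
\begin{itemize}
\item[(a)] Suppose that $\omega<\os$, that $\Gamma_2=\emptyset$, and that $y_\infty$ is $(K,\varepsilon)$-large with $K,\varepsilon$ as in Theorem \ref{th:lin}(a). There is $\Lambda=C(1+\|y_\infty\|_{H^2})^C$ such that, if $w_0\in H_0^1$ and $\|w_0\|_{H^1}+\|h\|_\omega\le1/\Lambda$, the system \eqref{fluct} with $u=0$ has a solution satisfying
\[
\|w(t)\|_{H^1}\le\Lambda e^{-\omega t}\big(\|w_0\|_{H^1}+\|h\|_\omega\big),\qquad t\ge0 .
\]
Moreover, $u=0$ robustly stabilizes $y_\infty$ from $(0,0)$ with rate $\omega$ and overshoot $\Lambda$.
\item[(b)] Suppose that $\omega>\os$. Let $\Gamma_1,K,\varepsilon$ be arbitrary, and let $y_\lambda$ be the steady states \eqref{ylam}. There are $c,\lambda_0>0$ with the following properties.
\begin{itemize}
\item[(i)] If $\lambda\ge\lambda_0$, every control law that robustly stabilizes $y_\lambda$ with rate $\omega$, from any data $(w_0,h_0)$, has $M/\rho\ge e^{c\lambda}$.
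\item[(ii)] For each bounded linear feedback $G$ there is $\lambda_G$ such that, if $\lambda\ge\lambda_G$, the law $u=Gw$ does not robustly stabilize $y_\lambda$ with rate $\omega$ from any data or with any constants.
\item[(iii)] Let $\lambda\ge\lambda_0$ and $h=0$. Suppose that for each $w_0\in C_c^\infty(\Omega)$ of sufficiently small $H^1$ norm, some control gives a solution with $\|w(t)\|_{H^1}\le Me^{-\omega t}\|w_0\|_{H^1}$. Then $M\ge e^{c\lambda}$.
\end{itemize}
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Let $\mathcal X=L^2(0,\infty;H^2\cap H_0^1)\cap H^1(0,\infty;L^2)$ and $\mathcal X_\omega=e^{-\omega t}\mathcal X$. The space $\mathcal X$ embeds in $C_b([0,\infty);H_0^1)$.

Consider first the linearized equation. If $w_0=0$, define $w$ through its Laplace transform $\hat w(s)=L(s)^{-1}\hat h(s)$. By \eqref{res} and the Paley--Wiener theorem, $w$ is a solution, it depends causally on $h$, and $\|w\|_{\mathcal X_\omega}\le\Lambda\|h\|_\omega$. A general $w_0$ reduces to this case by subtracting $e^{-\delta t}e^{t\Delta}w_0\in\mathcal X_\omega$. Here we use that convolution with $e^{-\delta t}$ is bounded for $\|\cdot\|_\omega$, because $\omega<\delta$. We obtain a causal linear solution operator $\mathcal K$ with
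\[
\|\mathcal K(w_0,h)\|_{\mathcal X_\omega}\le\Lambda\big(\|w_0\|_{H^1}+\|h\|_\omega\big).
\]

The remainder $\mathcal R(w)$ is a linear combination, with powers of $y_\infty$ as coefficients, of the terms
\[
w^j\ \ (2\le j\le2\kappa+1),\qquad w^j\partial_1w\ \ (1\le j\le\kappa),\qquad w^j\partial_1y_\infty\ \ (2\le j\le\kappa).
\]
By the Gagliardo--Nirenberg inequality, $\mathcal X\subset L^r(Q)$ for $2\le r\le10$ if $d=3$, and for $2\le r<\infty$ if $d=2$. In both cases $\nabla w\in L^{10/3}(Q)$ for $w\in\mathcal X$. These embeddings bound the first two kinds of terms in $L^2(Q)$; for the second kind, place $w^j$ in $L^5(Q)$. For the third kind, use $\|w^j\partial_1y_\infty\|\le\|w\|_{L^{3j}}^j\|\nabla y_\infty\|_{L^6}\le\Lambda\|w\|_{H^1}^j$. The same bounds hold for the corresponding multilinear maps. Since $\omega>0$, on the unit ball of $\mathcal X_\omega$ we get
\[
\|\mathcal R(w)-\mathcal R(\tilde w)\|_\omega\le\Lambda\big(\|w\|_{\mathcal X_\omega}+\|\tilde w\|_{\mathcal X_\omega}\big)\|w-\tilde w\|_{\mathcal X_\omega}.
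\]
After enlarging $\Lambda$, for data of size at most $1/\Lambda$ the map $w\mapsto\mathcal K(w_0,h-\mathcal R(w))$ is a contraction of the ball of radius $2\|\mathcal K(w_0,h)\|_{\mathcal X_\omega}$. Its fixed point satisfies the stated estimate. The Picard iterates starting from zero depend causally on $h$, and so does their limit. Definition \ref{def:rob} therefore holds with $M=1$ and $\rho=1/\Lambda$.

(b) Fix $\lambda$ and a law as in Definition \ref{def:rob}. The idea is to apply a disturbance at a late time, when the solution is already close to $y_\lambda$. For $T>0$ set
\[
g_T(t)=\rho\,e^{-\omega t}e^{-(t-T)}\mathbf 1_{\{t>T\}}\phi_\lambda,\qquad v_T(t)=\rho^{-1}e^{\omega T}\big(w^{g_T}-w^0\big)(T+t).
\]
Then $\|g_T\|_\omega\le\rho$ and $\|v_T(t)\|_{H^1}\le(2M/\rho)e^{-\omega t}$. By causality the two solutions agree before time $T$. So $v_T$ solves the linearized equation with zero initial value and empty memory. Its right side is $e^{-(\omega+1)t}\phi_\lambda+r_T(t)$, where \eqref{quad} gives, for large $T$,
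\[
\|r_T(t)\|_{V'}\le C(\lambda,M,\rho)\,e^{-\omega T}e^{-2\omega t}.
\]
Taking Laplace transforms, we find
\[
L_\lambda(s)\hat v_T(s)=\frac{\phi_\lambda}{s+\omega+1}+\hat r_T(s),\qquad s\in\Pi_\omega .
\]
Along a sequence $T\to\infty$, the functions $e^{\omega t}v_T$ converge weak-$*$ in $L^\infty(0,\infty;H^1)$ to some $e^{\omega t}v$. Then $W(s)=(s+\omega+1)\hat v(s)$ is holomorphic on $\Pi_\omega$, and
\[
L_\lambda(s)W(s)=\phi_\lambda,\qquad\|W(s)\|_{H^1}\le\frac{2M}\rho\,\frac{|s+\omega+1|}{\Re s+\omega}.
\]
Since $s_\lambda\to s_2\in\Pi_\omega$, Lemma \ref{lem:hid} gives $e^{c_*\lambda}\le CM/\rho$. The constant $C$ is independent of $\lambda$, of the law and of the data. This proves (i) with $c=c_*/2$.

If the law is $u=Gw$, then $v_T$, $v$ and $W$ take values in the closed subspace $V_G$. Lemma \ref{lem:fb} rules this out for large $\lambda$, which proves (ii).

For (iii), let $w_\epsilon$ be the solution with $w_0=\epsilon\phi_\lambda$, and pass to a weak-$*$ limit $v$ of $w_\epsilon/\epsilon$ in the same way as $\epsilon\to0$. By \eqref{quad}, $L_\lambda(s)\hat v(s)=\phi_\lambda$ on $\Pi_\omega$. Also $\|\hat v(s_\lambda)\|\le CM\|\phi_\lambda\|_{H^1}\le CM\lambda$. Lemma \ref{lem:hid} gives $M\ge e^{c\lambda}$ for large $\lambda$.
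\end{proof}

\begin{Remark}
Under \eqref{Rc} we have $\os<0$, so the family $y_\lambda$ can be built with $\omega=0$. For each $G$ and all $\lambda\ge\lambda_G$, the closed loop then has an eigenvalue with positive real part. Robust stabilization at any positive rate would produce, by the argument above, a holomorphic map $W$ on $\Pi_0$ that contradicts Lemma \ref{lem:fb}. Thus $G$ does not robustly stabilize these steady states at any positive rate.
\end{Remark}

\section{Comments and Conclusion}\label{sec:com}
Among rates below $\delta$, the number $\os$ separates those that all sufficiently large steady states have without control from those that no fixed bounded linear feedback can guarantee. It does not depend on $\Omega$ or $\gamma$. For example, let $d=2$ and $\eta=\delta=\beta=\kappa=1$. Then $\os=\delta$ for $a^2\le12$, $0<\os<\delta$ for $12<a^2<72$, and $\os<0$ for $a^2>72$.

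The instability is caused by the lag in the memory term. If that term is replaced by $-\delta^{-1}\Delta y$, the steady states are unchanged and $m$ becomes a positive constant. The proof of Lemma \ref{lem:Lq} then applies with $\tau=0$ and $\theta_0=0$, for every $R$ and every $\omega$. So without the lag, and with $\Gamma_2=\emptyset$, all sufficiently large steady states are stable at any prescribed rate.

The results have the following limits. We do not treat $\omega=\os$ or determine what happens at rates $\omega\ge\delta$. Theorem \ref{th:nl}(a) assumes $\Gamma_2=\emptyset$ and is local. In general it does not cover the large forcing $h_\infty$ created by an empty initial memory, although parts (b)(i) and (b)(ii) do. Part (b) does not exclude the convergence of an individual undisturbed trajectory. It also does not exclude a feedback tailored to $y_\lambda$, but it shows that such a feedback must have exponentially large overshoot.

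\end{document}
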